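\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{On Tie-Breaking and the Number of\\ P-Matroid Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A degenerate extension of a \emph{P-matroid} induces only a partial orientation of the $n$-cube. Borzechowski and Weber showed that filling its unoriented faces with arbitrary \emph{unique sink orientations (USOs)} always yields a USO. We ask when these completions can be obtained by perturbing the extension, with the P-matroid kept fixed. We prove that all of them can if and only if no $2$-face contains two unoriented edges. If the P-matroid is uniform, unoriented faces of any dimension can be perturbed independently of each other.

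For every $n\geq 2$ we give an instance that meets our criterion and has $2^{n-2}$ unoriented edges. Hence there are at least $2^{2^{n-2}}$ P-matroid USOs, whereas only $2^{\Theta(n^3)}$ USOs come from P-matrices. The exponent is optimal up to a factor $O(\log n)$. Our orientations are acyclic and strongly Holt-Klee, which raises the lower bound on the number of such USOs from $2^{\Omega(2^n/\sqrt n)}$ to $2^{\Omega(2^n)}$. They also show that no finite list of forbidden faces separates the USOs of P-matrices from the other P-matroid USOs.
\end{abstract}

\section{Introduction}

There are two common ways to deal with ties in a geometric problem. One can perturb the input, or one can break the ties by a combinatorial rule. A perturbation produces another instance of the same problem, but a single small displacement then has to decide all ties at once. A combinatorial rule can treat the ties separately, but its outcome may not belong to any instance. We compare the two methods for the \emph{P-matroid oriented matroid complementarity problem} (P-OMCP).

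The P-OMCP is Todd's~\cite{todd} combinatorial version of the \emph{P-matrix linear complementarity problem} (P-LCP). The matrix is replaced by an oriented matroid called a P-matroid, and the right-hand side by a single-element extension of it. A non-degenerate instance of either problem orients the edges of the $n$-cube such that every face has exactly one sink~\cite{klaus,stickney}. Such an orientation is a \emph{unique sink orientation (USO)}~\cite{szabo}. Those coming from the P-OMCP are called \emph{P-matroid USOs}, and those coming from the P-LCP are called \emph{P-cubes}.

A degenerate instance leaves some edges unoriented. Borzechowski and Weber~\cite{bw} proved that these edges form disjoint faces, and they described both ways of removing them. Combinatorially, each face can be filled with a USO of its own. The result is always a USO, but it need not come from a P-matroid. Alternatively, the extension can be composed with a second extension. This stays within the P-matroid, but it fills all the faces from one and the same orientation. It is thus natural to ask how much of the freedom of the first method is available to the second: \emph{when is every way of breaking the ties a perturbation?}

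For real perturbations of the right-hand side of a P-LCP, this can only happen if at most $n$ edges are unoriented. The answer for oriented matroids is quite different. With the P-matroid kept fixed, every completion comes from a perturbation if and only if no $2$-face contains two unoriented edges (Theorem~\ref{thm:criterion}). This holds for all P-matroids, and the criterion depends only on the partial orientation. It follows from a statement about faces of any dimension: those that are \emph{isolated}, as all of them are in a uniform P-matroid, can be perturbed independently (Theorem~\ref{thm:independent}).

The criterion allows at most $2^{n-1}$ unoriented edges, and we show that $2^{n-2}$ can occur, even for a uniform P-matroid given by a rational matrix. A single P-matroid therefore induces at least $2^{2^{n-2}}$ USOs (Theorem~\ref{thm:count}). The best earlier lower bound we know of is $2^{\Omega(n^3)}$, inherited from the P-cubes~\cite{counting}. Since there are $2^{O(2^n\log n)}$ USOs in total~\cite{matousek}, our exponent is tight up to a factor $O(\log n)$. We do not close this remaining gap.

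Up to dimension four, every P-matroid USO is a P-cube~\cite{klausmiyata}. Our construction shows that the two classes are far apart in high dimension. For large $n$, some P-matroid USOs differ from every P-cube at almost a quarter of the vertices (Theorem~\ref{thm:far}). Others fail to be P-cubes although all their faces of up to almost half the dimension are P-cubes (Theorem~\ref{thm:local}).

\subsection{Related Work}

Changing an oriented matroid locally at a degeneracy is a classical technique that goes back to the theses of Fukuda~\cite{fukuda} and Mandel~\cite{mandel}. Making many such changes independently is also the standard way to construct many oriented matroids; see \cite[Sections~7.3 and~7.4]{om}. Theorem~\ref{thm:independent} is an argument of this kind. However, a USO records only an exponentially small fraction of the basis signs of an extension, so bounds on the number of oriented matroids do not carry over. We have to place the independent degeneracies on the edges of the cube.

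Foniok, G\"artner, Klaus and Sprecher~\cite{counting} showed that there are $2^{\Theta(n^3)}$ P-cubes, of which $2^{O(n^2)}$ can come from any one matrix. P-cubes satisfy the \emph{strong Holt-Klee} condition on disjoint paths~\cite{grids}. Building on Develin~\cite{develin}, Foniok et al.\ constructed $2^{\Omega(2^n/\sqrt n)}$ acyclic USOs with this property. These consist of two copies of the uniform orientation, joined by edges that follow a monotone Boolean function. Our orientations also consist of two identical facets, and we follow Develin in proving non-realizability by counting. We use Klee-Minty cubes as the facets, which lets us prescribe an arbitrary function on half of the joining edges.

Weber and G\"artner~\cite{webergaertner} studied P-matroids on the moment curve and showed that their so-called simple extensions give exactly the realizable Matou\v{s}ek-type USOs. They also asked whether all P-matroid USOs are Holt-Klee. We do not decide this, but prove it for the orientations of Theorem~\ref{thm:count}.

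\subsection{Paper Overview}

Section~\ref{sec:prelim} collects the definitions and the known results that we use. Section~\ref{sec:effect} proves that isolated faces are independent and derives the criterion. Section~\ref{sec:constructions} builds instances with exponentially many isolated faces. In Section~\ref{sec:number} we count P-matroid USOs and compare them with P-cubes. The Holt-Klee condition is verified in Appendix~\ref{app:hk}.

\section{Preliminaries}\label{sec:prelim}

We assume $n\geq 2$ throughout.

\subsection{Oriented Matroids}

We use the standard terminology of~\cite{om}. Let $\M$ be an oriented matroid of rank $n$. Its \emph{hyperplanes} are its flats of rank $n-1$, and its \emph{colines} are its flats of rank $n-2$. Every hyperplane is the zero set of exactly one pair $\pm Y$ of \emph{cocircuits}. We call $\M$ \emph{uniform} if every set of $n$ elements is a basis.

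An \emph{extension} $\Mh$ of $\M$ is an oriented matroid of the same rank with one more element $q$, whose deletion gives back $\M$. Each cocircuit $Y$ of $\M$ extends to a cocircuit of $\Mh$ by a unique sign $\sigma(Y)\in\{-,0,+\}$ at $q$. The function $\sigma$ determines $\Mh$ and is called its \emph{localization}. We say that $\sigma$ \emph{vanishes on} a hyperplane $H$ if it is zero on the two cocircuits of $H$. This happens exactly if $H$ spans $q$ in $\Mh$. For every element $e$ of $\M$, the functions $Y\mapsto Y_e$ and $Y\mapsto -Y_e$ are localizations.

The cocircuits that are zero on a coline $L$ are those of the rank-$2$ contraction $\M/L$. They come in a cyclic order $Y_1,\ldots,Y_m,-Y_1,\ldots,-Y_m$ with $m\geq 2$, which we call the \emph{cycle of $L$}.

\begin{lemma}[{Las Vergnas~\cite{lasvergnas}, see \cite[Theorem~7.1.8]{om}}]\label{lem:lv}
Let $\sigma$ assign a sign to each cocircuit of $\M$, with $\sigma(-Y)=-\sigma(Y)$. Then $\sigma$ is a localization if and only if on the cycle of every coline it has one of the following types.
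\begin{enumerate}[label=(\Roman*),leftmargin=1.3cm,itemsep=0pt]
\item It is zero everywhere.
\item It is zero on exactly one pair $\pm Y$, positive on one of the two arcs between them, and negative on the other.
\item It is positive on $m$ consecutive cocircuits and negative on the other $m$.
\end{enumerate}
\end{lemma}

If $\sigma$ vanishes on two distinct hyperplanes containing $L$, it has type (I) at $L$. In that case $L$ spans $q$. Indeed, the closures of the two hyperplanes in $\Mh$ meet in a flat of rank $n-2$ that contains both $L$ and $q$.

\begin{definition}
A \emph{perturbation} of a localization $\sigma$ is a localization $\sigma'$ of the same oriented matroid with $\sigma'(Y)=\sigma(Y)$ whenever $\sigma(Y)\neq 0$.
\end{definition}

\subsection{Unique Sink Orientations}

The $n$-cube has vertex set $\{0,1\}^n$, and $v\oplus i$ denotes the neighbor of $v$ in dimension $i$. A \emph{partial orientation} is a map $O\colon\{0,1\}^n\to\{-,0,+\}^n$ with $O(v\oplus i)_i=-O(v)_i$. The edge at $v$ in dimension $i$ is outgoing if $O(v)_i=+$, incoming if $O(v)_i=-$, and \emph{degenerate} (unoriented) if $O(v)_i=0$. An edge in dimension $i$ points \emph{downwards} if it enters its endpoint with $v_i=0$, and \emph{upwards} if it leaves that endpoint. A \emph{USO} has no degenerate edges and exactly one sink in every face. It then also has exactly one source in every face, and it remains a USO when all edges of one dimension are reversed~\cite{szabo}.

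\subsection{P-OMCP and P-LCP}

Let $\M$ be an oriented matroid on $\{s_1,\ldots,s_n,t_1,\ldots,t_n\}$. It is a \emph{P-matroid} if $\{s_1,\ldots,s_n\}$ is a basis and every circuit $C$ has an index $i$ with $C_{s_i}=C_{t_i}\neq 0$. For a vertex $v$ of the $n$-cube, let $b_i(v)$ be $s_i$ if $v_i=0$ and $t_i$ if $v_i=1$. In a P-matroid, each set $B(v):=\{b_1(v),\ldots,b_n(v)\}$ is a basis~\cite{klaus,todd}.

Given an extension $\Mh$ of a P-matroid, let $C(v)$ be the unique circuit with support in $B(v)\cup\{q\}$ that is positive on $q$. The P-OMCP asks for a vertex $v$ such that $C(v)$ has no negative entry. The localization $\sigma$ of $\Mh$ \emph{induces} the map
\[
O_\sigma(v)_i:=-C(v)_{b_i(v)}.
\]
If $O_\sigma$ has no zero entry, it is a USO~\cite{klaus}, and we call it a \emph{P-matroid USO}. To each edge $\{v,v\oplus i\}$ we associate the hyperplane $H(v,i)$ of $\M$ spanned by $B(v)\setminus\{b_i(v)\}$. We write $Y(v,i)$ for the cocircuit of this hyperplane that is positive on $b_i(v)$.

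\begin{lemma}[{Borzechowski and Weber~\cite[Sections~3 and~4]{bw}}]\label{lem:bw}
Let $\sigma$ be a localization of a P-matroid.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $O_\sigma$ is a partial orientation, and $O_\sigma(v)_i=\sigma(Y(v,i))$.
\item The circuit $C(v)$ is the same for all vertices of the face spanned by the degenerate edges at $v$. In particular, any two such faces are equal or vertex-disjoint.
\item Orienting each of these faces by an arbitrary USO turns $O_\sigma$ into a USO.
\end{enumerate}
\end{lemma}

We call the faces of positive dimension in (ii) the \emph{degenerate faces}, and the USOs in (iii) the \emph{completions} of $O_\sigma$. For a degenerate face $f$, let $X_f$ be the intersection of the bases $B(v)$ over all $v\in f$. Then $X_f$ determines $f$, and $X_f\cup\{q\}$ is the support of $C(v)$ for every $v\in f$.

A \emph{P-matrix} is a real square matrix whose principal minors are all positive. A P-LCP instance $(M,q)$ consists of an $n\times n$ P-matrix $M$ and a vector $q\in\mathbb{R}^n$. The columns of $[I,-M,-q]$ realize an extension of a P-matroid. This P-matroid is uniform exactly if all square submatrices of $M$ are non-singular. The \emph{basic solution} at $v$ is the unique solution of
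\[
w-Mz=q,\qquad z_i=0\text{ if }v_i=0,\qquad w_i=0\text{ if }v_i=1.
\]
We write $x_i(v):=w_i+z_i$ for its $i$-th basic variable. The induced partial orientation is then $O(v)_i=-\sign x_i(v)$. If it has no degenerate edge, it is a \emph{P-cube}. Faces of P-cubes are P-cubes, and faces of P-matroid USOs are P-matroid USOs~\cite{klaus}.

\section{The Effect of Perturbation on the Degenerate Faces}\label{sec:effect}

Throughout this section, $\M$ is a P-matroid and $\sigma$ is a localization of $\M$. To orient the edges of a degenerate face $f$, we have to move $q$ off hyperplanes that contain $X_f$. We denote the set of all hyperplanes of $\M$ containing $X_f$ by $\HH_f$. Since $X_f$ spans $q$, the localization $\sigma$ vanishes on all of them. The following condition will ensure that changes on $\HH_f$ force no changes elsewhere.

\begin{definition}
A degenerate face $f$ is \emph{isolated} if every hyperplane in $\HH_f$ has exactly $n-1$ elements.
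\end{definition}

If $\M$ is uniform, then every degenerate face is isolated.

\begin{lemma}\label{lem:isolated}
Let $f$ be an isolated face and let $H\in\HH_f$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every other degenerate face $g$ we have $H\notin\HH_g$.
\item If $\sigma$ has type (I) at a coline $L\subseteq H$, then every hyperplane containing $L$ lies in $\HH_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $H$ has rank $n-1$ and $n-1$ elements, so it is independent. Hence $H\cup\{q\}$ contains the support of only one pair of circuits, and this support is $X_f\cup\{q\}$. If $H\in\HH_g$, we therefore have $X_g=X_f$ and $g=f$, which proves (i). In (ii), the coline $L$ spans $q$, so $L\cup\{q\}$ contains the support of a circuit. This support must again be $X_f\cup\{q\}$, and thus $X_f\subseteq L$.
\end{proof}

The composition used in~\cite{bw} fills all degenerate faces from one second localization. We now show that each isolated face can be given a localization of its own.

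\begin{theorem}\label{thm:independent}
Let $F$ be a set of isolated faces of $O_\sigma$, and for each $f\in F$ let $\tau_f$ be any localization of $\M$. Then $\sigma$ has a perturbation $\sigma'$ such that $O_{\sigma'}$ agrees with $O_{\tau_f}$ on the edges of each $f\in F$, and with $O_\sigma$ on all other edges.
\end{theorem}
\begin{proof}
For a cocircuit $Y$ with zero set $H$, we define
\[
\sigma'(Y):=\begin{cases}
\tau_f(Y) & \text{if } H\in\HH_f \text{ for some } f\in F,\\
\sigma(Y) & \text{otherwise.}
\end{cases}
\]
This is well-defined by Lemma~\ref{lem:isolated}(i). It satisfies $\sigma'(-Y)=-\sigma'(Y)$, and it differs from $\sigma$ only where $\sigma$ is zero.

We check the condition of Lemma~\ref{lem:lv} at a coline $L$. If no hyperplane containing $L$ lies in any $\HH_f$ with $f\in F$, then $\sigma'=\sigma$ on the cycle of $L$. Otherwise, let $L\subseteq H\in\HH_f$ with $f\in F$. As $\sigma$ vanishes on $H$, it has type (I) or (II) at $L$. If it has type (I), Lemma~\ref{lem:isolated}(ii) shows that $\sigma'=\tau_f$ on the whole cycle, and $\tau_f$ is a localization. If it has type (II), the two cocircuits of $H$ are its only zeros on the cycle, and so they are the only places where $\sigma'$ can differ from $\sigma$. If they stay zero, $\sigma'$ has type (II). If they receive opposite signs, one of them joins the positive arc and the other joins the negative arc, so $\sigma'$ has type (III). Thus $\sigma'$ is a localization, and it is a perturbation of $\sigma$.

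It remains to read off $O_{\sigma'}$ with Lemma~\ref{lem:bw}(i). The hyperplane of an edge of $f\in F$ contains $X_f$, so this edge is oriented as in $O_{\tau_f}$. The hyperplane of any other edge lies in no $\HH_f$ with $f\in F$. For a non-degenerate edge, this holds because $\sigma$ does not vanish on its hyperplane. For an edge of a degenerate face outside $F$, it holds by Lemma~\ref{lem:isolated}(i). So all other edges are oriented as in $O_\sigma$.
\end{proof}

In the uniform case, the completions that come from perturbations therefore form a Cartesian product over the degenerate faces.

\begin{corollary}\label{cor:product}
Let $\M$ be uniform. For each degenerate face $f$ of $O_\sigma$, choose a USO of $f$ that is induced on $f$ by some localization of $\M$. Then the resulting completion is induced by a single perturbation of $\sigma$.
\end{corollary}

\begin{example}
The assumption of isolation cannot be dropped. Let $M$ be the $3\times3$ identity matrix and $q=(1,1,0)^T$. The edges in the first two dimensions point downwards. The four edges in the third dimension are degenerate faces, and each of them can be given either direction by perturbing $q_3$. Now orient those over $00$ and $11$ downwards, and the other two upwards. The source is $111$ and the sink is $000$, but only two edges lead from the upper facet to the lower one. This completion is not Holt-Klee (see Appendix~\ref{app:hk}), so it is not a P-cube. By~\cite{klausmiyata}, it is then not induced by any P-matroid.
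\end{example}

For a degenerate face that is a single edge, isolation can be seen in the partial orientation itself. This lets us answer our question for all P-matroids.

\begin{theorem}\label{thm:criterion}
For a localization $\sigma$ of a P-matroid $\M$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every completion of $O_\sigma$ is induced by a perturbation of $\sigma$.
\item Every completion of $O_\sigma$ is induced by some localization of $\M$.
\item No $2$-face of the cube contains two degenerate edges of $O_\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b).

We next show that (c) implies (a). By (c), every degenerate face $f$ is an edge $\{v,v\oplus i\}$, say with $v_i=0$. Then $X_f=B(v)\setminus\{s_i\}$, and $\HH_f$ consists only of $H:=H(v,i)$. Neither $s_i$ nor $t_i$ lies in $H$, since each of them completes $X_f$ to a basis. Suppose that $H$ contained $b_j(v\oplus j)$ for some $j\neq i$. Then we would have $H=H(v\oplus j,i)$. The edge at $v\oplus j$ in dimension $i$ would be degenerate too, contradicting (c). Hence $H=X_f$, and $f$ is isolated. By Lemma~\ref{lem:bw}(i), the localizations $Y\mapsto Y_{s_i}$ and $Y\mapsto -Y_{s_i}$ orient $f$ upwards and downwards, respectively. Theorem~\ref{thm:independent} now yields every completion.

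Finally, we show that (b) implies (c). Suppose that a $2$-face $G$, spanned at $v$ by the dimensions $i$ and $j$, contains two degenerate edges. The hyperplanes of all four edges of $G$ contain the coline $L$ spanned by $B(v)\setminus\{b_i(v),b_j(v)\}$.

First assume that all four edges are degenerate, so that $G$ lies in a degenerate face $f$. A $2$-cube has $12$ USOs. Each of them extends to a USO of $f$: copy it to all $2$-faces of $f$ parallel to $G$, and orient the remaining edges of $f$ downwards. So all $12$ occur on $G$ in completions. On the other hand, the edges of $G$ account for at most eight cocircuits in the cycle of $L$. By Lemma~\ref{lem:lv}, a localization that is non-zero on all of them is positive on a cyclically consecutive half of them. The localizations of $\M$ thus induce at most eight USOs on $G$, and (b) fails.

Now assume that some edge of $G$ is not degenerate. Then $\sigma$ does not have type (I) at $L$, so the two degenerate edges have the same hyperplane. For every localization of $\M$, the direction of one of them therefore determines the direction of the other. But they lie in different degenerate faces, since a face containing two edges of $G$ contains all of $G$. Hence all four pairs of directions occur in completions, and (b) fails again.
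\end{proof}

Real perturbations are much more restricted. Suppose that a P-LCP instance $(M,q)$ satisfies (c) and has $k$ degenerate edges. For small $\varepsilon>0$, their directions in $(M,q+\varepsilon p)$ are the signs of $k$ linear functions of $p\in\mathbb{R}^n$. All $2^k$ combinations can occur only if these functions are linearly independent, which requires $k\leq n$.

\section{Constructions with Many Isolated Faces}\label{sec:constructions}

Under condition (c), the degenerate edges form a matching, so there are at most $2^{n-1}$ of them. We now show that half of this number is attained. We write a vertex of the $n$-cube as $(u,v_n)$ with $u\in\{0,1\}^{n-1}$, and we call the edge between $(u,0)$ and $(u,1)$ the \emph{vertical edge over $u$}. For $0\leq i\leq n-1$ we set
\[
\pi_i(u):=(-1)^{u_1+\cdots+u_i}.
\]
We call $u$ \emph{even} if $\pi_{n-1}(u)=1$, and \emph{odd} otherwise. Our matrix is the one from Murty's exponential example for pivoting methods~\cite{murty}, with the off-diagonal entries of the last row halved:
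\[
M_n:=\begin{pmatrix}
1&0&\cdots&0&0\\
2&1&\cdots&0&0\\
\vdots&\ddots&\ddots&\vdots&\vdots\\
2&\cdots&2&1&0\\
1&\cdots&1&1&1
\end{pmatrix}.
\]
It is lower triangular with unit diagonal, and thus a P-matrix. As the right-hand side we use the all-ones vector $\one$.

\begin{lemma}\label{lem:murty}
In the instance $(M_n,\one)$ we have $x_i(u,v_n)=\pi_i(u)$ for all $i<n$. The vertical edge over $u$ points downwards if $u$ is even, and it is degenerate if $u$ is odd. In particular, there are exactly $2^{n-2}$ degenerate edges, and no $2$-face contains two of them.
\end{lemma}
\begin{proof}
We show by induction that the basic solution at $(u,v_n)$ satisfies
\begin{equation}\label{eq:pi}
1+2\sum_{j\leq i}z_j=\pi_i(u)\qquad\text{for }0\leq i\leq n-1.
\end{equation}
This is clear for $i=0$. For $1\leq i<n$, the $i$-th equation of the system and the induction hypothesis give $w_i-z_i=\pi_{i-1}(u)$. If $u_i=0$, then $z_i=0$ and $w_i=\pi_{i-1}(u)=\pi_i(u)$. If $u_i=1$, then $z_i=-\pi_{i-1}(u)=\pi_i(u)$, and the left side of \eqref{eq:pi} equals $\pi_{i-1}(u)+2\pi_i(u)=\pi_i(u)$. In both cases we get \eqref{eq:pi} and $x_i(u,v_n)=\pi_i(u)$.

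The last equation now reads
\[
w_n-z_n=1+\sum_{j<n}z_j=\frac{1+\pi_{n-1}(u)}{2}.
\]
Thus $x_n(u,0)$ is $1$ for even $u$ and $0$ for odd $u$. Two vertical edges in a common $2$-face lie over neighboring vertices, and only one of these is odd.
\end{proof}

Both facets $v_n=0$ and $v_n=1$ carry the orientation $K(u)_i=-\sign\pi_i(u)$. This is the \emph{Klee-Minty cube} of dimension $n-1$, and by the computation above it is a P-cube. We can now name all completions.

\begin{definition}
Let $A$ be a set of odd vertices of $\{0,1\}^{n-1}$. The orientation $O_A$ of the $n$-cube agrees with $K$ on the facets $v_n=0$ and $v_n=1$. Its vertical edge over $u$ points upwards if $u\in A$, and downwards otherwise.
\end{definition}

\begin{example}
For $n=3$, the vectors $x(u,0)$ for $u=00,01,10,11$ are
\[
(1,1,1),\qquad(1,-1,0),\qquad(-1,-1,0),\qquad(-1,1,1).
\]
The vertical edges over $01$ and $10$ are degenerate. Breaking both ties downwards, as the reduction in~\cite{bw} does, gives $O_\emptyset$. Breaking both upwards gives the $3$-dimensional Klee-Minty cube.
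\end{example}

\subsection{Uniform P-Matroids}

The matrix $M_n$ has many vanishing minors, but these are not what causes the degeneracy. Its upper left block is the all-ones matrix plus a skew-symmetric matrix, and we only need that skew-symmetric matrices of odd order are singular. This leaves enough room to make the P-matroid uniform. We write $N_{R,C}$ for the submatrix of $N$ with row set $R$ and column set $C$.

\begin{lemma}\label{lem:skew}
For any two distinct index sets $R$ and $C$ of equal size, there is a skew-symmetric matrix $N$ with $\det N_{R,C}\neq 0$.
\end{lemma}
\begin{proof}
Let $R\cap C=\{k_1,\ldots,k_p\}$, $R\setminus C=\{r_1,\ldots,r_m\}$ and $C\setminus R=\{c_1,\ldots,c_m\}$, where $m\geq 1$. Set $N_{ab}=1$ and $N_{ba}=-1$ whenever $b$ directly follows $a$ in the sequence $r_1,k_1,\ldots,k_p,c_1$, and whenever $(a,b)=(r_j,c_j)$ with $j\geq 2$. Set all other entries to zero. Order the rows as $r_1,k_1,\ldots,k_p,r_2,\ldots,r_m$ and the columns as $k_1,\ldots,k_p,c_1,\ldots,c_m$. Then $N_{R,C}$ is lower triangular with unit diagonal.
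\end{proof}

\begin{lemma}\label{lem:uniform}
There is a rational $n\times n$ P-matrix $M$ with only non-singular square submatrices such that $(M,\one)$ induces the same partial orientation as $(M_n,\one)$.
\end{lemma}
\begin{proof}
Let $J$ be the all-ones matrix of order $n-1$. For a skew-symmetric matrix $N$ of order $n-1$ and a vector $c\in\mathbb{R}^n$, let $M(N,c)$ be the matrix whose first $n-1$ columns are
\[
\begin{pmatrix}J+N\\ \one^T\end{pmatrix}
\]
and whose last column is $c$. We have $M_n=M(N_0,e_n)$, where $N_0$ has entries $1$ below the diagonal and $-1$ above it. For all $(N,c)$ in some neighborhood of $(N_0,e_n)$, the matrix $M(N,c)$ is a P-matrix, and all non-zero basic variables keep their signs.

We claim that in this neighborhood the degenerate edges stay degenerate. Let $u$ be odd and let $U:=\{i:u_i=1\}$. The matrix $N_{U,U}$ is skew-symmetric of odd order, so it has a kernel vector $y\neq 0$. Then $(J+N)_{U,U}\,y=(\one^Ty)\one$. As $(J+N)_{U,U}$ is non-singular, we have $\one^Ty\neq0$, and we scale $y$ such that $\one^Ty=-1$. The basic solution at $(u,0)$ then has $z_U=y$, and hence $w_n=1+\one^Ty=0$.

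It remains to show that no minor of $M(N,c)$ vanishes identically as a polynomial in $(N,c)$. Our neighborhood then contains a rational point at which all minors are non-zero. Consider the minor with row set $R$ and column set $C$.
\begin{itemize}[itemsep=0pt]
\item Let $n\notin R$ and $n\notin C$. If $R=C$, the minor is non-zero at $N_0$. Otherwise take $N$ from Lemma~\ref{lem:skew}. As a polynomial in $\lambda$, the minor $\det(J+\lambda N)_{R,C}$ has the non-zero leading coefficient $\det N_{R,C}$.
\item Let $n\in R$ and $n\notin C$. By Lemma~\ref{lem:skew}, there is a skew-symmetric matrix $N'$ of order $n$ with $\det N'_{R,C}\neq0$. After a small change we may assume $N'_{nj}\neq0$ for all $j<n$. Dividing row $j$ and column $j$ by $N'_{nj}$ for each $j<n$, we may even assume $N'_{nj}=1$. Let $N$ be the upper left block of $N'$. Subtracting row $n$ from the other rows turns $M(N,c)_{R,C}$ into $N'_{R,C}$.
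\item Let $n\in C$. The minor is linear in $c$, and up to sign its coefficients are minors of the previous two kinds or the constant $1$.\qedhere
\end{itemize}
\end{proof}

Uniform P-matroids can also have exponentially many degenerate faces of growing dimension, to all of which Corollary~\ref{cor:product} applies.

\begin{lemma}\label{lem:moment}
For $1\leq d<n$, there is an extension of a uniform P-matroid of rank $n$ with at least $2^{n-d}(2n^2)^{-d(d+1)/2}$ degenerate faces of dimension $d$. For $d=o(\sqrt{n/\log n})$, this number is $2^{(1-o(1))n}$.
\end{lemma}
\begin{proof}
Let $\gamma(a):=(1,a,\ldots,a^{n-1})^T$, and realize $s_i$ by $\gamma(2i-1)$ and $t_i$ by $-\gamma(2i)$. Any $n$ of these vectors are independent. In the coordinates of the basis $s_1,\ldots,s_n$ they form a matrix $[I,-M]$. Each principal minor of $M$ is a quotient of two Vandermonde determinants with increasing nodes, and so is positive. We thus have a uniform P-matroid.

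For $u\in\{0,1\}^{n-d}$, let $P_u:=\{2i-1+u_i: i\leq n-d\}$. The formula for the divided differences of monomials gives
\[
q_u:=\sum_{a\in P_u}\frac{\gamma(a)}{\prod_{b\in P_u\setminus\{a\}}(a-b)}=\bigl(0,\ldots,0,1,h_1(P_u),\ldots,h_d(P_u)\bigr)^T,
\]
where $h_k$ is the complete homogeneous symmetric polynomial of degree $k$. The value $h_k(P_u)$ is a positive integer that is at most $h_1(P_u)^k\leq(2n^2)^k$. By the pigeonhole principle, the stated number of points $u$ share the same vector $q_u$, and we extend by this vector. All coefficients in the sum are non-zero, so $\{u\}\times\{0,1\}^d$ is a degenerate face for each of these $u$.
\end{proof}

\section{The Number of P-Matroid USOs}\label{sec:number}

We now combine the criterion with the construction.

\begin{theorem}\label{thm:count}
For every $n\geq 2$, there is a uniform P-matroid given by a rational matrix whose extensions induce all $2^{2^{n-2}}$ orientations $O_A$. The number $p(n)$ of P-matroid USOs of the $n$-cube satisfies
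\[
2^{n-2}\;\leq\;\log_2 p(n)\;\leq\;O(2^n\log n).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:murty}, the instance from Lemma~\ref{lem:uniform} satisfies condition (c) of Theorem~\ref{thm:criterion}, and its completions are the orientations $O_A$. So each $O_A$ is induced by a perturbation of this instance. The upper bound is Matou\v{s}ek's bound on the number of all USOs~\cite{matousek}.
\end{proof}

We prove in Lemma~\ref{lem:hk} that every $O_A$ is acyclic and strongly Holt-Klee. This removes the factor $1/\sqrt n$ from the exponent of the lower bound for such USOs in~\cite{counting}.

\begin{corollary}
For every $n\geq2$, the $n$-cube has at least $2^{2^{n-2}}$ acyclic strongly Holt-Klee USOs.
\end{corollary}

Whether $\log_2 p(n)=O(2^n)$ remains open. We also note that the orientations $O_A$ give no new lower bound for sink-finding, since they all have the same sink.

\subsection{P-LCP}

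Only few of the orientations $O_A$ are P-cubes, even if the matrix may depend on $A$. To quantify this we use Warren's theorem~\cite{warren}, as in~\cite{develin,counting}. It states that $\ell\geq k$ real polynomials of degree at most $d$ in $k$ variables take at most $(4ed\ell/k)^k$ sign patterns without zeros. For an orientation $O$ of the $n$-cube, let $A(O)$ be the set of odd $u$ whose vertical edge points upwards. Note that $A(O_A)=A$.

\begin{lemma}\label{lem:warren}
For $n\geq 11$, the set $A(O)$ takes at most $2^{n^2(n-2)}$ values as $O$ ranges over the $n$-dimensional P-cubes. For every $n\geq 13$, some $O_A$ is not a P-cube.
\end{lemma}
\begin{proof}
Let $O$ be induced by $(M,q)$, let $u$ be odd, and let $U:=\{i:u_i=1\}$. Then
\[
x_n(u,0)=q_n-M_{n,U}\,M_{U,U}^{-1}\,q_U=\frac{1}{\det M_{U,U}}\det\begin{pmatrix}M_{U,U}&q_U\\ M_{n,U}&q_n\end{pmatrix}.
\]
Since $\det M_{U,U}>0$, the set $A(O)$ is determined by the signs of $2^{n-2}$ polynomials of degree at most $n$. Their variables are the $n^2$ entries of $q$ and of the first $n-1$ columns of $M$. For $n\geq 11$ we have $2^{n-2}\geq n^2$ and $e/n\leq 1/4$. Warren's theorem thus bounds the number of sets by $(e2^n/n)^{n^2}\leq 2^{n^2(n-2)}$. The second claim follows since $n^2(n-2)<2^{n-2}$ for $n\geq13$.
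\end{proof}

Together with~\cite{klausmiyata}, this places the first dimension in which the two classes differ between $5$ and $13$. For large $n$, a P-matroid USO can differ from every P-cube at a constant fraction of the vertices.

\begin{theorem}\label{thm:far}
For $n\geq 11$, there is an $n$-dimensional P-matroid USO $O$ such that every $n$-dimensional P-cube $O'$ satisfies $O'(v)\neq O(v)$ for at least $2^{n-2}-n^{3/2}2^{n/2}$ vertices $v$.
\end{theorem}
\begin{proof}
Let $\ell:=2^{n-2}$, and let $A$ be a uniformly random set of odd vertices. For a fixed set $A'$ of odd vertices, Hoeffding's inequality gives
\[
\Pr\Bigl[\,|A\mathbin{\triangle}A'|\leq \ell/2-\sqrt{n^3\ell}\,\Bigr]\leq e^{-2n^3}.
\]
By Lemma~\ref{lem:warren}, fewer than $2^{n^3}$ sets $A'$ come from P-cubes. By the union bound, some $A$ satisfies $|A\mathbin{\triangle}A(O')|>\ell/2-\sqrt{n^3\ell}$ for all P-cubes $O'$. For each $u$ in this symmetric difference, $O_A$ and $O'$ differ at both $(u,0)$ and $(u,1)$. We can therefore take $O:=O_A$.
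\end{proof}

Non-realizability can also be invisible in all small faces. The reason is that any single one of our ties can be broken upwards by a real instance.

\begin{lemma}\label{lem:single}
If $|A|\leq 1$, then $O_A$ is a P-cube.
\end{lemma}
\begin{proof}
We keep the first $n-1$ equations of the instance $(M_n,\one)$ and replace the last one. For $A=\emptyset$ we use $w_n-z_n=1$. For $A=\{a\}$ we use
\[
w_n-z_n=(n-2)-\sum_{i=1}^{n-1}\pi_i(a)\Bigl(1+2\sum_{j\leq i}z_j\Bigr).
\]
In both cases the matrix stays lower triangular with unit diagonal. By~\eqref{eq:pi}, in the second case we get $x_n(u,0)=(n-2)-\sum_{i=1}^{n-1}\pi_i(a)\pi_i(u)$. This equals $-1$ for $u=a$. For $u\neq a$, at least one term of the sum is $-1$, so $x_n(u,0)\geq 1$.
\end{proof}

\begin{theorem}\label{thm:local}
Fix $0<\delta<1/2$. For all sufficiently large $n$, there is an $n$-dimensional P-matroid USO that is not a P-cube, although all its faces of dimension at most $\delta n$ are P-cubes.
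\end{theorem}
\begin{proof}
A Hamming ball of radius $\delta n$ contains only a $2^{-\Omega(n)}$ fraction of $\{0,1\}^{n-1}$. We can therefore greedily choose a set $Z$ of $2^{\Omega(n)}$ odd vertices with pairwise distances greater than $\delta n$. For large $n$ we have $|Z|>n^3$. By Lemma~\ref{lem:warren}, there is then a set $A\subseteq Z$ for which the P-matroid USO $O_A$ is not a P-cube.

A face of dimension at most $\delta n$ contains the vertical edge over at most one element of $A$. It is thus also a face of some $O_{A'}$ with $|A'|\leq1$, and so it is a P-cube by Lemma~\ref{lem:single}.
\end{proof}

Among the faces of this USO that are not P-cubes, take one of smallest dimension. It is a P-matroid USO of dimension greater than $\delta n$, and we get the following corollary.

\begin{corollary}
There are P-matroid USOs of arbitrarily large dimension that are not P-cubes, but all of whose proper faces are P-cubes. In particular, no finite list of forbidden faces characterizes the P-cubes among the P-matroid USOs.
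\end{corollary}

\begin{thebibliography}{99}

\bibitem{om}
A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
\emph{Oriented Matroids}. Cambridge University Press, second edition, 1999.

\bibitem{bw}
M.~Borzechowski and S.~Weber.
On degeneracy in the P-matroid oriented matroid complementarity problem.
arXiv:2302.14585, 2023.

\bibitem{develin}
M.~Develin.
LP-orientations of cubes and crosspolytopes.
\emph{Advances in Geometry}, 4(4):459--468, 2004.

\bibitem{counting}
J.~Foniok, B.~G\"artner, L.~Klaus, and M.~Sprecher.
Counting unique-sink orientations.
\emph{Discrete Applied Mathematics}, 163:155--164, 2014. arXiv:1012.1573.

\bibitem{fukuda}
K.~Fukuda.
\emph{Oriented Matroid Programming}. PhD thesis, University of Waterloo, 1982.

\bibitem{grids}
B.~G\"artner, W.~D. Morris, Jr., and L.~R\"ust.
Unique sink orientations of grids.
\emph{Algorithmica}, 51(2):200--235, 2008.

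\bibitem{klaus}
L.~Klaus.
\emph{A Fresh Look at the Complexity of Pivoting in Linear Complementarity}. PhD thesis, ETH Z\"urich, 2012.

\bibitem{klausmiyata}
L.~Klaus and H.~Miyata.
Enumeration of PLCP-orientations of the 4-cube.
arXiv:1309.7225, 2013.

\bibitem{lasvergnas}
M.~Las Vergnas.
Extensions ponctuelles d'une g\'eom\'etrie combinatoire orient\'ee.
In \emph{Probl\`emes combinatoires et th\'eorie des graphes}, pages 265--270. CNRS, 1978.

\bibitem{mandel}
A.~Mandel.
\emph{Topology of Oriented Matroids}. PhD thesis, University of Waterloo, 1982.

\bibitem{matousek}
J.~Matou\v{s}ek.
The number of unique-sink orientations of the hypercube.
\emph{Combinatorica}, 26(1):91--99, 2006.

\bibitem{murty}
K.~G. Murty.
Computational complexity of complementary pivot methods.
\emph{Mathematical Programming Study}, 7:61--73, 1978.

\bibitem{stickney}
A.~Stickney and L.~Watson.
Digraph models of Bard-type algorithms for the linear complementarity problem.
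\emph{Mathematics of Operations Research}, 3(4):322--333, 1978.

\bibitem{szabo}
T.~Szab\'o and E.~Welzl.
Unique sink orientations of cubes.
In \emph{Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, pages 547--555, 2001.

\bibitem{todd}
M.~J. Todd.
Complementarity in oriented matroids.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 5(4):467--485, 1984.

\bibitem{warren}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem{webergaertner}
S.~Weber and B.~G\"artner.
A characterization of the realizable Matou\v{s}ek unique sink orientations.
arXiv:2109.03666, 2021.

\end{thebibliography}

\appendix

\section{The Holt-Klee Condition}\label{app:hk}

A USO is \emph{Holt-Klee} if every face of dimension $d$ contains $d$ internally vertex-disjoint directed paths from its source to its sink. It is \emph{strongly Holt-Klee} if this remains true after reversing all edges in any set of dimensions. Every P-cube is strongly Holt-Klee~\cite{grids}; see also~\cite{counting}. Since most $O_A$ are not P-cubes, we construct the paths directly.

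\begin{lemma}\label{lem:hk}
Every orientation $O_A$ is acyclic and strongly Holt-Klee.
\end{lemma}
\begin{proof}
The entry $O_A(v)_i$ depends only on $v_1,\ldots,v_i$. If $i$ is the smallest dimension used by a cycle of the cube, then all edges of the cycle in dimension $i$ point the same way. The cycle is therefore not directed, and $O_A$ is acyclic.

Now reverse the edges in an arbitrary set of dimensions, and consider a face. If it has no vertical edge, it is a face of a reorientation of the P-cube $K$, and the paths exist. Otherwise it has the form $G\times\{0,1\}$ for a face $G$ of the reoriented $K$. Let $d$ be the dimension of $G$. We need $d+1$ paths, and we may assume $d\geq 1$.

Let $j$ be the smallest dimension spanning $G$. Changing $u_j$ changes the sign of $\pi_i(u)$ for all $i\geq j$. Hence the source $a$ and the sink $b$ of $G$ are neighbors, with $b=a\oplus j$, and one of them is even. Let $P_1,\ldots,P_d$ be internally disjoint directed paths from $a$ to $b$ in $G$. They use all $d$ edges at $a$, so one of them, say $P_1$, is the edge from $a$ to $b$. Each of the others has odd length at least three, and thus has an even interior vertex.

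All vertical edges over even vertices point the same way, say from layer $\alpha$ to layer $\beta$, where $\{\alpha,\beta\}=\{0,1\}$. In particular, at least one of the vertical edges over $a$ and $b$ points this way. This leaves two cases.

Suppose that both do. Then the source of the face is $(a,\alpha)$ and its sink is $(b,\beta)$. For each $k\geq2$, we follow $P_k$ in layer $\alpha$ up to an even interior vertex, take the vertical edge there, and follow the rest of $P_k$ in layer $\beta$. Two more paths lead from the source to the sink through $(a,\beta)$ and through $(b,\alpha)$. These $d+1$ paths are internally disjoint.

Otherwise, the vertical edge over $a$ leaves some layer $\mu$, and the one over $b$ enters it. Then the source is $(a,\mu)$ and the sink is $(b,\mu)$. We take the copies of $P_1,\ldots,P_d$ in layer $\mu$, together with the path through $(a,1-\mu)$ and $(b,1-\mu)$. These are again $d+1$ internally disjoint paths.
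\end{proof}

\end{document}
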